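# On the optimality of the Mahalanobis classifier in functional settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berrendero, Bueno-Larraz and Cuevas introduced a Mahalanobis distance $M_\alpha$ for curves, based on penalized projection onto the Reproducing Kernel Hilbert Space (RKHS) of the process. As a heuristic, they proposed to discriminate between two populations by thresholding the difference of the two squared distances. We ask whether this rule can reach the Bayes error for Gaussian populations. It can, with suitable $\alpha$ and threshold, for every pair of non-degenerate Gaussian processes with continuous trajectories. No relation between the two means or the two covariances is needed, and the laws may be equivalent or singular. Continuity of the covariance functions alone is not enough. The borderline is given by the iterated logarithm: it suffices that the eigenvalue tails decay faster than every exponential in $\log^* n$, and no weaker bound on the tails suffices. A version tuned on a validation sample is strongly consistent. Tuning cannot be dispensed with: even for analytic trajectories, the error can oscillate between zero and that of blind guessing as $\alpha\to0$.

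## 1. Introduction

*The Mahalanobis classifier, from vectors to curves*

For two Gaussian populations in $\mathbb R^d$, the best possible classifier compares the difference of the two squared Mahalanobis distances with a constant. Our purpose is to find out whether this remains true for functional data.

Let $P_0,P_1$ be the laws in $L^2[0,1]$ of two Gaussian processes, with means $m_0,m_1$ and covariance operators $A,B$. The prior probabilities are $\pi_0,\pi_1>0$. We assume throughout that the covariance functions are continuous and that the laws are non-degenerate, that is, $A$ and $B$ are injective.

Berrendero, Bueno-Larraz and Cuevas (2020) replace a curve $x$ with the minimizer $x_\alpha$ of $\|x-f\|^2+\alpha\|f\|_K^2$, where $\|\cdot\|_K$ is the RKHS norm of the covariance function $K$. Their distance is $M_\alpha(x,m)=\|x_\alpha-m_\alpha\|_K$. By their Proposition 1, the squared distances from $x$ to our two populations are
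$$
M_{\alpha,0}^2(x)=\langle x-m_0,f_\alpha(A)(x-m_0)\rangle,\qquad M_{\alpha,1}^2(x)=\langle x-m_1,f_\alpha(B)(x-m_1)\rangle,
$$
where $f_\alpha(t)=t/(t+\alpha)^2$. In their Section 5.2 they assign $x$ to $P_1$ when
$$
T_\alpha(x):=M_{\alpha,0}^2(x)-M_{\alpha,1}^2(x)>C. \tag{1}
$$
The rule performs well in their simulations, but no optimality is claimed for it. Write
$$
L(\alpha,C)=\pi_0P_0(T_\alpha>C)+\pi_1P_1(T_\alpha\le C),\qquad L(\alpha)=\inf_{C\in\mathbb R}L(\alpha,C),
$$
and let $L^*$ be the Bayes error, the least error of any classifier. Our question is: **does $\inf_\alpha L(\alpha)=L^*$ hold?**

*Why the answer is not obvious*

Two Gaussian laws are either equivalent or mutually singular. Singularity is common when $A\ne B$, and then $L^*=0$. So we are asking (1) to detect every possible cause of singularity.

The obstacle is that each population smooths the curve in its own way. As a result, $f_\alpha$ is not monotone:
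$$
f_\alpha(\lambda)-f_\alpha(\mu)=\frac{(\mu-\lambda)(\lambda\mu-\alpha^2)}{(\lambda+\alpha)^2(\mu+\alpha)^2}. \tag{2}
$$
Consider a common eigenfunction of $A$ and $B$, with eigenvalues $\lambda\neq\mu$. Its weight in the likelihood ratio is $1/\lambda-1/\mu$. When $\lambda\mu<\alpha^2$, its weight (2) in $T_\alpha$ has the *opposite sign*. However small $\alpha$ is, all but finitely many such coordinates vote for the wrong population, and we will see that they can prevail.

*Plan of the paper*

Section 2 summarizes the answer, sets up the tools and reviews earlier work. Optimality is proved in Section 3, and its limits are established in Section 4. Section 5 deals with the rule estimated from data.

## 2. The functional Mahalanobis rule and the Bayes error

Let $\lambda_1\ge\lambda_2\ge\dots$ and $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $A$ and $B$. Put $t_0=1$, $t_{k+1}=e^{t_k}$ and $\log^*n=\min\{k:t_k\ge n\}$. Define
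$$
\tau_n=\sum_{j>n}(\lambda_j+\mu_j),\qquad \varrho=\liminf_{n\to\infty}\tau_n^{1/\log^*n}\in[0,1].
$$
The condition $\varrho=0$ is very weak. It holds if $\tau_n=O(1/\log\log\cdots\log n)$ for some fixed number of logarithms. Our results are as follows.

- For equivalent laws, $T_\alpha$ minus an explicit constant converges to twice the log-likelihood ratio (Theorem 1).
- For singular laws, $\liminf_{\alpha\to0}L(\alpha)\le3\varrho^{1/4}$ (Theorem 2). This is the main result.
- Continuous trajectories force $\varrho=0$, so for them the answer is always affirmative (Corollary 1).
- The condition $\varrho=0$ is sharp (Theorem 3), and the lower limit need not be a limit (Proposition 3).
- If $\varrho=0$, the rule with estimated parameters is strongly consistent (Theorem 4).

### 2.1 Two covariance operators and their RKHS's

Let $\{e_i\}$ and $\{u_j\}$ be orthonormal eigenbases of $A$ and $B$. We use the notation
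$$
c_{ij}=\langle e_i,u_j\rangle,\quad \delta=m_1-m_0,\quad A_a=A+aI,\quad B_a=B+aI,\quad Q_\alpha=f_\alpha(A)-f_\alpha(B).
$$
Every row and every column of $(c_{ij}^2)$ sums to one. By the *matrix* of an operator $R$ we mean $(\langle e_i,Ru_j\rangle)$. The sum of its squared entries is the squared Hilbert–Schmidt norm $\|R\|_{HS}^2$. The matrix of $\varphi(A)\psi(B)$ is $(\varphi(\lambda_i)\psi(\mu_j)c_{ij})$. This device, the simplest case of a double operator integral, lets us work with non-commuting $A$ and $B$.

For $a\ge0$ let
$$
j_a(\lambda,\mu)=\frac{(\lambda-\mu)^2}{(\lambda+a)(\mu+a)},\qquad
J(a)=\sum_{i,j}c_{ij}^2\,j_a(\lambda_i,\mu_j)+\sum_i\frac{\langle\delta,e_i\rangle^2}{\lambda_i+a}+\sum_j\frac{\langle\delta,u_j\rangle^2}{\mu_j+a}.
$$
This is finite for $a>0$ and increases to $J(0)$ as $a\downarrow0$. For $a>0$ put $\Gamma_a=A_a^{-1/2}B_a^{1/2}$. Comparing matrices gives
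$$
\sum_{i,j}c_{ij}^2\,j_a(\lambda_i,\mu_j)=\|\Gamma_a-(\Gamma_a^*)^{-1}\|_{HS}^2. \tag{3}
$$

The RKHS's of the two processes are the ranges of $A^{1/2}$ and $B^{1/2}$. The Feldman–Hájek theorem (Da Prato and Zabczyk, 2014, Ch. 2) states that $P_0$ and $P_1$ are equivalent if three conditions hold, and singular otherwise. The conditions are that these ranges coincide, that they contain $\delta$, and that $\Gamma\Gamma^*-I$ is Hilbert–Schmidt, where $\Gamma=A^{-1/2}B^{1/2}$. We need the following form of Hájek's (1958) divergence criterion.

**Lemma 1.** *$P_0$ and $P_1$ are equivalent if and only if $J(0)<\infty$.*

*Proof.* Under equivalence $\Gamma$ is boundedly invertible, and (3) holds for $a=0$ with $\Gamma_0=\Gamma$. The operator $\Gamma-(\Gamma^*)^{-1}=(\Gamma\Gamma^*-I)(\Gamma^*)^{-1}$ is Hilbert–Schmidt and $\delta$ lies in both ranges, so $J(0)<\infty$.

Conversely, let $J(0)<\infty$. Since $|r-1|\le|r-1/r|$ for $r>0$, the matrices $(\sqrt{\mu_j/\lambda_i}\,c_{ij})$ and $(\sqrt{\lambda_i/\mu_j}\,c_{ij})$ define Hilbert–Schmidt perturbations $\Gamma$ and $\widetilde\Gamma$ of $I$. They satisfy $A^{1/2}\Gamma=B^{1/2}$ and $B^{1/2}\widetilde\Gamma^*=A^{1/2}$. The three conditions follow. ∎

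Let $X_0\sim P_0$ and $X_1\sim P_1$ be independent. We write $X_1=m_1+B^{1/2}\xi$, where $\xi$ is the white noise whose coordinates in $\{u_j\}$ are the standardized Karhunen–Loève scores. Then
$$
T_\alpha(X_1)=\langle\xi,S_\alpha\xi\rangle+2\langle v_\alpha,\xi\rangle+\langle\delta,f_\alpha(A)\delta\rangle, \tag{4}
$$
with $S_\alpha=B^{1/2}Q_\alpha B^{1/2}$ and $v_\alpha=B^{1/2}f_\alpha(A)\delta$. For self-adjoint $S$ of trace class,
$$
\operatorname{Var}\big(\langle\xi,S\xi\rangle+2\langle v,\xi\rangle\big)=2\|S\|_{HS}^2+4\|v\|^2. \tag{5}
$$
By (5), the centered form $[S](\xi)=\langle\xi,S\xi\rangle-\operatorname{tr}S$ extends continuously to Hilbert–Schmidt $S$.

### 2.2 The rule is right on average

The threshold can be removed from the problem by considering
$$
D_\alpha=T_\alpha(X_1)-T_\alpha(X_0).
$$

**Proposition 1.** *For all $\alpha,a>0$:*

*(a) $\min(\pi_0,\pi_1)\,\mathbb P(D_\alpha\le0)\le L(\alpha)\le\mathbb P(D_\alpha\le0)^{1/2}$.*

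*(b) $\displaystyle\int_0^a\mathbb ED_\alpha\,d\alpha=aJ(a)$.*

*Proof.* (a) For any $C$, the event $D_\alpha\le0$ implies $T_\alpha(X_0)>C$ or $T_\alpha(X_1)\le C$. This gives the lower bound.

For the upper bound, let $\mathbb P(D_\alpha\le0)^{1/2}<u<1$ and choose $c$ with $P_1(T_\alpha<c)\le u\le P_1(T_\alpha\le c)$. By independence, $uP_0(T_\alpha\ge c)\le\mathbb P(D_\alpha\le0)<u^2$. Letting $C\uparrow c$ gives $L(\alpha)\le u$.

(b) From (4) and its analogue for $X_0$,
$$
\mathbb ED_\alpha=\sum_{i,j}c_{ij}^2(\mu_j-\lambda_i)\big(f_\alpha(\lambda_i)-f_\alpha(\mu_j)\big)+\langle\delta,(f_\alpha(A)+f_\alpha(B))\delta\rangle .
$$
Now integrate term by term, using
$$
\int_0^af_\alpha(t)\,d\alpha=\frac a{t+a}\qquad(t>0). \tag{6}
$$
Fubini's theorem applies because (6) is at most one and $\sum c_{ij}^2(\lambda_i+\mu_j)<\infty$. ∎

Thus, for singular laws, $\mathbb ED_\alpha$ takes arbitrarily large values. This does not settle our question, because the fluctuations of $D_\alpha$ may be as large as its mean. Theorem 3 shows that the difficulty is real.

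### 2.3 Some earlier results

For a common covariance, near-perfect classification was discovered by Delaigle and Hall (2012) and explained in terms of singularity by Berrendero, Cuevas and Torrecilla (2018). Kraus and Stefanucci (2019) proved that regularized linear rules approach the optimal error. In that setting $Q_\alpha=0$, so the sign problem in (2) does not arise.

For different covariances, the classical method projects both laws onto the same increasing subspaces (Rao and Varadarajan, 1963). The resulting likelihood ratios form a martingale. Dai, Müller and Yao (2017) and Wang et al. (2024) use eigenfunctions common to both classes, and Torrecilla et al. (2020) use increasingly fine grids. The statistic $T_\alpha$ has no such martingale structure.

The closest result we know for Mahalanobis-type rules is due to Cuesta-Albertos and Dutta (2016). They obtain perfect classification from truncated distances divided by the dimension. They assume that certain normalized traces converge to separated limits and that no single direction dominates. These conditions cover only some singular pairs. Theorem 2 needs neither, and dominating directions are the main issue in its proof. Nonparametric rules that are consistent for all distributions are also known (Biau, Bunea and Wegkamp, 2005). Our point is that the two-parameter family (1) already suffices.

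By (6), the average of $M_{\alpha,0}^2(x)$ over $\alpha\in(0,a)$ is the ridge form $\langle x-m_0,A_a^{-1}(x-m_0)\rangle$. This is a familiar identity in Tikhonov regularization, and the ridge form belongs to the family of Ghiglietti and Paganoni (2017). Accordingly, $J(a)/2$ is the symmetrization of the regularized Kullback–Leibler divergence of Minh (2019). He proved its convergence for equivalent laws; see Santoro and Panaretos (2025) for its divergence in a singular setting. We use Minh's theorem to identify the constant in Theorem 1.

## 3. Optimality of the rule

### 3.1 Equivalent laws

The role of the log-determinant is played by the trace of
$$
h_\alpha(t)=\int_0^tf_\alpha(s)\,ds-tf_\alpha(t)=\log\Big(1+\frac t\alpha\Big)-\frac t{t+\alpha}-\frac{t^2}{(t+\alpha)^2}.
$$

**Theorem 1.** *Let $P_0$ and $P_1$ be equivalent, $\ell=\log(dP_1/dP_0)$ and $C_\alpha=\operatorname{tr}h_\alpha(B)-\operatorname{tr}h_\alpha(A)$. As $\alpha\to0$, we have $T_\alpha-C_\alpha\to2\ell$ in $L^2(P_0)$ and in $L^2(P_1)$. Consequently*
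$$
L\big(\alpha,\;C_\alpha+2\log(\pi_0/\pi_1)\big)\to L^*.
$$

*Proof.* By symmetry it is enough to work under $P_1$. Let $w=A^{-1/2}\delta$. The classical formula for the density (Rao and Varadarajan, 1963; Minh, 2019, Sect. 6) gives
$$
2\ell(X_1)-2\mathbb E\ell(X_1)=[\Gamma^*\Gamma-I](\xi)+2\langle\Gamma^*w,\xi\rangle. \tag{7}
$$
By (2), $|f_\alpha(\lambda)-f_\alpha(\mu)|\le|1/\lambda-1/\mu|$. Since $J(0)<\infty$, dominated convergence of the matrix entries shows that $A^{1/2}Q_\alpha B^{1/2}\to\Gamma-(\Gamma^*)^{-1}$ in Hilbert–Schmidt norm. As $B^{1/2}=\Gamma^*A^{1/2}$, we get $S_\alpha\to\Gamma^*\Gamma-I$ in that norm. Also $v_\alpha=\Gamma^*Af_\alpha(A)w\to\Gamma^*w$. By (4) and (5), $T_\alpha(X_1)-\mathbb ET_\alpha(X_1)$ converges in mean square to (7).

It remains to treat the means. Put $\phi(r)=r-1-\log r$. The definition of $h_\alpha$ gives
$$
\mathbb ET_\alpha(X_1)-C_\alpha=\langle\delta,f_\alpha(A)\delta\rangle+\sum_{i,j}c_{ij}^2\int_{\lambda_i}^{\mu_j}\big(f_\alpha(\lambda_i)-f_\alpha(t)\big)\,dt .
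$$
Each integral tends to $\phi(\mu_j/\lambda_i)$ and is bounded in absolute value by $\phi(\mu_j/\lambda_i)\le j_0(\lambda_i,\mu_j)$. So the limit of this expression is $\|w\|^2+\sum c_{ij}^2\phi(\mu_j/\lambda_i)$. By monotone convergence, this is also the limit as $a\downarrow0$ of
$$
\langle\delta,A_a^{-1}\delta\rangle+\sum_{i,j}c_{ij}^2\,\phi\Big(\frac{\mu_j+a}{\lambda_i+a}\Big)=\langle\delta,A_a^{-1}\delta\rangle+\operatorname{tr}(A_a^{-1}B_a-I)-\log\det(A_a^{-1}B_a).
$$
Theorem 2 of Minh (2019) states that, for equivalent non-degenerate Gaussian laws, the right-hand side tends to $2\mathbb E\ell(X_1)$.

Finally, the excess error of a rule is the integral of $|\pi_1e^\ell-\pi_0|\,dP_0$ over the set where it disagrees with the Bayes rule. For our rule this tends to zero by dominated convergence. ∎

### 3.2 Singular laws

We need two auxiliary inequalities. The first is a special case of the inequality of Carbery and Wright (2001), and has a short direct proof.

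**Lemma 2.** *Let $U$ be the squared norm of a Gaussian element of a separable Hilbert space, not necessarily centered. Then $\mathbb P(U<\eta\,\mathbb EU)\le2\sqrt\eta$ for every $\eta>0$.*

*Proof.* We may assume that $\mathbb EU=1$ and $U=\sum_k(b_k+s_k\xi_k)^2$, with independent standard normal $\xi_k$. For $t>0$,
$$
-2\log\mathbb Ee^{-tU}=\sum_k\Big[\log(1+2ts_k^2)+\frac{2tb_k^2}{1+2ts_k^2}\Big]\ge\sum_k\log\big(1+2t(s_k^2+b_k^2)\big)\ge\log(1+2t).
$$
Hence $\mathbb P(U<\eta)\le e^{t\eta}(2t)^{-1/2}$. Take $t=1/(2\eta)$. ∎

**Lemma 3.** *Let $a,\lambda,\mu>0$ and $H=\int_0^a\alpha\,(f_\alpha(\lambda)-f_\alpha(\mu))^2d\alpha$. Then:*

*(a) $\int_0^a\alpha f_\alpha(\lambda)^2d\alpha\le a^2/(2(\lambda+a)^2)$.*

*(b) If $\mu\le a$, then $\mu^2H\le2a^2j_a(\lambda,\mu)$.*

*(c) If $\mu>a$, then $(\lambda+a)\mu H\le4a^2j_a(\lambda,\mu)$.*

*Proof.* Part (a) follows from $\alpha f_\alpha(\lambda)\le\alpha/(\lambda+\alpha)$ and $f_\alpha(\lambda)=\partial_\alpha\big(\alpha/(\lambda+\alpha)\big)$.

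Let $s=\min(\lambda,\mu)$ and $t=\max(\lambda,\mu)$. Using $|st-\alpha^2|\le\max(st,\alpha^2)$ in (2), we get
$$
|f_\alpha(s)-f_\alpha(t)|\le\frac{t-s}t\max\{f_\alpha(s),f_\alpha(t)\}.
$$
So, by (a),
$$
H\le\frac{(t-s)^2a^2}{t^2(s+a)^2}=a^2j_a(\lambda,\mu)\,\frac{t+a}{t^2(s+a)}.
$$
If $\mu\le a$, the last fraction times $\mu^2$ is at most $(\mu+a)/a\le2$. If $\mu>a$, that fraction times $(\lambda+a)\mu$ is at most $(t+a)^2/t^2\le4$. ∎

The next result is the core of the argument. It splits $D_\alpha$ into a positive part and a part with small variance. It is essential that the constant in (8) can be taken arbitrarily close to one.

**Proposition 2.** *Fix $a>0$ and $\Lambda\ge4$. For $0<\alpha\le a$ we can write $D_\alpha=U_\alpha+V_\alpha$, where $U_\alpha$ is the squared norm of a Gaussian element and*
$$
\int_0^a\mathbb EU_\alpha\,d\alpha\le\frac{aJ(a)}{1-2/\Lambda}, \tag{8}
$$
$$
\int_0^a\alpha\operatorname{Var}(V_\alpha)\,d\alpha\le48\Lambda\,a^2J(a). \tag{9}
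$$

*Proof.* Let $\Pi_-$ be the projection onto the closed span of the $u_j$ with $\mu_j\le a$, and let $\Pi_+=I-\Pi_-$. The operator
$$
F=\Pi_+B^{1/2}A_a^{-1}B^{1/2}\Pi_+
$$
is positive and has finite rank. Let $\Pi\le\Pi_+$ be its spectral projection for the interval $(\Lambda,\infty)$, and let $\Pi^\perp=I-\Pi$. In operator norm, $\|\Pi_-B^{1/2}A_a^{-1/2}\|^2\le1$ and $\|(\Pi_+-\Pi)B^{1/2}A_a^{-1/2}\|^2\le\Lambda$. Therefore
$$
\|\Pi^\perp B^{1/2}A_a^{-1/2}\|^2\le\Lambda+1. \tag{10}
$$
Define
$$
U_\alpha^1=\|f_\alpha(A)^{1/2}(\delta+B^{1/2}\Pi\xi)\|^2,\qquad V_\alpha^1=T_\alpha(X_1)-U_\alpha^1 .
$$
Interchanging the two populations gives operators $\widetilde F,\widetilde\Pi$ and a splitting $-T_\alpha(X_0)=U^0_\alpha+V^0_\alpha$. We take $U_\alpha=U_\alpha^0+U_\alpha^1$ and $V_\alpha=V_\alpha^0+V_\alpha^1$.

*The positive part.* By (6),
$$
\frac1a\int_0^a\mathbb EU_\alpha\,d\alpha=\langle\delta,(A_a^{-1}+B_a^{-1})\delta\rangle+\operatorname{tr}(\Pi F)+\operatorname{tr}(\widetilde\Pi\widetilde F).
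$$
The operator $\Gamma_a^*\Gamma_a$ is a compact perturbation of $I$. Let $\gamma_k>0$ be its eigenvalues. The quantity (3) equals $\sum_k(\gamma_k+\gamma_k^{-1}-2)$, a series of nonnegative terms.

We have $F=R^*\Gamma_a^*\Gamma_aR$ with the contraction $R=B_a^{-1/2}B^{1/2}\Pi_+$. By the min–max principle,
$$
\operatorname{tr}(\Pi F)\le\sum_{\gamma_k>\Lambda}\gamma_k,\qquad \operatorname{rank}\Pi\le\#\{k:\gamma_k>\Lambda\}\le J(a).
$$
Interchanging the populations replaces $\Gamma_a$ with $\Gamma_a^{-1}$, and so replaces $\gamma_k$ with $\gamma_k^{-1}$. Thus $\operatorname{tr}(\widetilde\Pi\widetilde F)\le\sum_{\gamma_k<1/\Lambda}\gamma_k^{-1}$. The two sums run over disjoint sets of indices. Since $(1-2/\Lambda)\gamma\le\gamma+\gamma^{-1}-2$ for $\gamma>\Lambda$, we obtain (8).

*The remainder.* Let $G_\alpha=Bf_\alpha(B)$, so that $0\le G_\alpha\le I$. By (4),
$$
V^1_\alpha=\langle\xi,W_\alpha\xi\rangle+2\langle\Pi^\perp v_\alpha,\xi\rangle,\qquad W_\alpha=S_\alpha-\Pi S_\alpha\Pi-\Pi G_\alpha\Pi .
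$$
Decompose the self-adjoint operator $W_\alpha$ into blocks according to the projections $\Pi_-$, $\Pi_+-\Pi$ and $\Pi$. This gives
$$
\|W_\alpha\|_{HS}^2\le\|\Pi_-S_\alpha\Pi_-\|_{HS}^2+2\|\Pi^\perp S_\alpha\Pi_+\|_{HS}^2+\operatorname{rank}\Pi .
$$
Since $Q_\alpha$ is self-adjoint and $2\mu_j\mu_k\le\mu_j^2+\mu_k^2$,
$$
\|\Pi_-S_\alpha\Pi_-\|_{HS}^2=\sum_{\mu_j,\mu_k\le a}\mu_j\mu_k\langle u_j,Q_\alpha u_k\rangle^2\le\|Q_\alpha B\Pi_-\|_{HS}^2 .
$$
By (10),
$$
\|\Pi^\perp S_\alpha\Pi_+\|_{HS}^2\le(\Lambda+1)\|A_a^{1/2}Q_\alpha B^{1/2}\Pi_+\|_{HS}^2,\qquad \|\Pi^\perp v_\alpha\|^2\le(\Lambda+1)\|A_a^{1/2}f_\alpha(A)\delta\|^2 .
$$
In these bounds all functions of $A$ stand to the left of all functions of $B$. We can therefore apply Lemma 3 entry by entry. Parts (b), (c) and (a) give, respectively,
$$
\begin{aligned}
\int_0^a\alpha\|Q_\alpha B\Pi_-\|_{HS}^2\,d\alpha&\le2a^2J(a),\\
\int_0^a\alpha\|A_a^{1/2}Q_\alpha B^{1/2}\Pi_+\|_{HS}^2\,d\alpha&\le4a^2J(a),\\
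\int_0^a\alpha\|A_a^{1/2}f_\alpha(A)\delta\|^2\,d\alpha&\le\tfrac12a^2J(a).
\end{aligned}
$$
By (5),
$$
\int_0^a\alpha\operatorname{Var}(V_\alpha^1)\,d\alpha\le\big[4+16(\Lambda+1)+1+2(\Lambda+1)\big]a^2J(a)\le24\Lambda a^2J(a).
$$
The same bound holds for $V^0_\alpha$, which is independent of $V_\alpha^1$. This proves (9). ∎

**Theorem 2.** *If $P_0$ and $P_1$ are mutually singular, then*
$$
\liminf_{\alpha\to0}L(\alpha)\le3\varrho^{1/4}.
$$

*Proof.* Suppose that, for some $\varepsilon\in(0,1/2)$ and $a_0>0$,
$$
\mathbb P(D_\alpha\le0)>2\varepsilon\qquad\text{for all }0<\alpha\le a_0. \tag{11}
$$
We will show that $\varrho\ge\varepsilon^2/16$. This implies $\liminf_{\alpha\to0}\mathbb P(D_\alpha\le0)\le8\sqrt\varrho$, and the theorem then follows from Proposition 1(a). Set
$$
\eta=\frac{\varepsilon^2}4,\qquad\theta=\frac\eta4,\qquad\Lambda=\frac4\eta,\qquad\kappa=\frac{\varepsilon\eta^2}{768\Lambda},\qquad g(a)=aJ(a).
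$$

*Step 1: $g$ decreases very slowly as its argument tends to zero.* Fix $a\le a_0$ and split $D_\alpha$ as in Proposition 2. By Lemma 2 and Chebyshev's inequality, with probability at least $1-2\varepsilon$,
$$
D_\alpha\ge\eta\,\mathbb EU_\alpha+\mathbb EV_\alpha-(\operatorname{Var}(V_\alpha)/\varepsilon)^{1/2}.
$$
By (11), the right-hand side cannot be positive. Hence
$$
\mathbb ED_\alpha\le(1-\eta)\,\mathbb EU_\alpha+(\operatorname{Var}(V_\alpha)/\varepsilon)^{1/2}.
$$
Integrate over $(b,a)$, where $0<b<a$. On the left use Proposition 1(b). For the first term on the right use (8) and $(1-\eta)/(1-\eta/2)\le1-\eta/2$. For the second use (9) and the Cauchy–Schwarz inequality. We obtain
$$
g(a)-g(b)\le\Big(1-\frac\eta2\Big)g(a)+\Big(\frac{48\Lambda}\varepsilon\,a^2J(a)\log\frac ab\Big)^{1/2}.
$$
If $\log(a/b)=\kappa J(a)$, the last term equals $\eta g(a)/4$. Therefore
$$
g\big(ae^{-\kappa J(a)}\big)\ge\theta\,g(a)\qquad(0<a\le a_0). \tag{12}
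$$

*Step 2: $g$ is controlled by the eigenvalue tails.* Write $D_\alpha=Z_\alpha-N_\alpha$, where
$$
Z_\alpha=M_{\alpha,0}^2(X_1)+M_{\alpha,1}^2(X_0),\qquad N_\alpha=M_{\alpha,0}^2(X_0)+M_{\alpha,1}^2(X_1).
$$
By Lemma 2 and Markov's inequality, $D_\alpha\ge\eta\,\mathbb EZ_\alpha-\mathbb EN_\alpha/\varepsilon$ with probability at least $1-2\varepsilon$. So (11) gives $\mathbb ED_\alpha\le\mathbb EZ_\alpha\le\mathbb EN_\alpha/(\eta\varepsilon)$. Integrating with the help of (6), we get, for all $b\le a_0$ and $n\ge1$,
$$
\eta\varepsilon\,g(b)\le\sum_j\Big(\frac{b\lambda_j}{\lambda_j+b}+\frac{b\mu_j}{\mu_j+b}\Big)\le2nb+\tau_n. \tag{13}
$$

*Step 3: iteration.* By Lemma 1, $J(a)\to\infty$ as $a\to0$. We may thus decrease $a_0$ so that $a_0\le1$ and $\kappa J(a_0)\ge1/\theta$. Define
$$
y_k=\kappa J(a_k),\qquad a_{k+1}=a_ke^{-y_k}.
$$
By (12), $g(a_k)\ge\theta^kg(a_0)$ and $y_{k+1}\ge\theta y_ke^{y_k}$. By induction, $y_k\ge1/\theta$ and $y_{k+1}\ge e^{y_k}$. Hence $y_k\ge t_k$ and $a_{k+1}\le e^{-t_k}$.

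Given $n$, apply (13) with $k=\log^*n$ and $b=a_{k+1}$. Since $n\le t_k$,
$$
\tau_n\ge\eta\varepsilon\,g(a_0)\,\theta^{k+1}-2t_ke^{-t_k}.
$$
The last term is $o(\theta^k)$. We conclude that $\varrho\ge\theta=\varepsilon^2/16$. ∎

### 3.3 Processes with continuous trajectories

**Corollary 1.** *If $\varrho=0$, then $\liminf_{\alpha\to0}L(\alpha)=L^*$. This is the case whenever both processes have continuous trajectories.*

*Proof.* The first assertion follows from Theorems 1 and 2.

For the second, let $X$ be either process, centered. Let $N(r)$ be the number of balls of radius $r$ needed to cover $[0,1]$ in the pseudometric $(\mathbb E(X(s)-X(t))^2)^{1/2}$. Sudakov's inequality (Ledoux and Talagrand, 1991, Sect. 3.3) gives $\sup_{r>0} r^2\log N(r)<\infty$ for a Gaussian process with bounded trajectories.

Thus, for $n\ge2$, there is a measurable map $\sigma:[0,1]\to[0,1]$ with at most $n$ values such that $\mathbb E(X(t)-X(\sigma(t)))^2\le c/\log n$ for all $t$. The curve $X\circ\sigma$ lies in a fixed subspace of dimension at most $n$. By the optimality of the Karhunen–Loève truncation, the eigenvalues beyond the $n$th add up to at most $\mathbb E\|X-X\circ\sigma\|^2\le c/\log n$. So $\tau_n=O(1/\log n)$ and $\varrho=0$. ∎

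**Remark 1.** The threshold has to move with $\alpha$. Let $P_0$ be standard Brownian motion, $m_1=0$ and $B=2A$. Then $\nu(\alpha):=\sum_j\lambda_j^2/(\lambda_j+\alpha)^2\sim c\alpha^{-1/2}$, so
$$
\mathbb ET_\alpha(X_0)=\nu(\alpha)-\tfrac12\nu(\alpha/2)\sim(1-2^{-1/2})\,c\,\alpha^{-1/2}.
$$
The variance is $O(\alpha^{-1/2})$, and $T_\alpha(X_1)$ is distributed as $2T_\alpha(X_0)$. Hence $L(\alpha,C)\to\pi_0$ for every fixed $C$, although $L^*=0$. This applies in particular to the constant based on ten eigenvalues used by Berrendero et al. (2020).

## 4. The limits of optimality

In this section both processes are centered, and both have the eigenfunctions $e_1=1$ and $e_j(t)=\sqrt2\cos((j-1)\pi t)$, $j\ge2$. These are uniformly bounded, so summable eigenvalues give continuous covariance functions. Exponentially decaying eigenvalues give analytic trajectories.

### 4.1 Sharpness of the condition on the eigenvalues

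**Theorem 3.** *Let $s_n>0$ satisfy $\liminf_ns_n^{1/\log^*n}>0$. There exist mutually singular, non-degenerate Gaussian laws with continuous covariance functions such that $\tau_n\le s_n$ for all $n\ge1$ and*
$$
\inf_{\alpha>0}L(\alpha)>0=L^*.
$$
*One of the two processes has analytic trajectories.*

In the construction, whenever one coordinate votes strongly for the right population, a large group of later coordinates votes for the wrong one. Each member of that group needs a group of its own at a smaller value of $\alpha$. This recursion produces $\log^*$.

*Proof.* *Construction.* Fix an integer $q\ge2$. We define integers $p(j)$ and $k_n=q^{\,n-p(n)-1}$ recursively. Put $p(1)=-1$ and $p(2)=0$. Let $p(3),p(4),\dots$ consist of $k_1$ ones, then $k_2$ twos, and so on.

The increments of $p$ are $0$ or $1$, so $n-p(n)\ge2$ and $k_n\ge q$. In particular, $p(n)$ is always defined before $k_n$ is needed. Set
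$$
\lambda_j=q^{-p(j)},\qquad\mu_j=q^{-j},\qquad r_j=\lambda_j/\mu_j=qk_j .
$$
Every positive value of $p$ is taken at least twice. Hence $p(n)-p(j)\le1+(n-j)/2$ for $j\le n$, that is,
$$
r_j\le q^{\,1-(n-j)/2}\,r_n\qquad(j\le n). \tag{14}
$$
Taking $j=1$ shows that $\sum_n1/r_n<\infty$.

*The tails.* Put $n_{-1}=0$ and $n_{h+1}=2+\sum_{1\le n\le n_h}k_n$, so that $n_0=2$. Call the indices in $(n_{h-1},n_h]$ generation $h$. An index $j$ is in generation $h+1$ exactly when $p(j)$ is in generation $h$. Moreover,
$$
\sum_{j:\,p(j)=n}\lambda_j=k_n\mu_n=\lambda_n/q .
$$
So the $\lambda_j$ of generation $h$ add up to $(q+1)q^{-h}$. Since $\mu_j\le\lambda_j$, we get $\tau_n\le6q^{-h}$ for $n\ge n_h$.

As $k_n\le q^n$, we have $n_{h+1}\le q^{n_h+1}\le\exp(\exp n_h)$ for large $h$. Thus $\log^*n_h\le2h+O(1)$, and $\tau_n=O(q^{-(\log^*n)/2})$. For $q$ large enough this is $O(s_n)$.

Multiplying $A$, $B$ and $\alpha$ by the same constant does not change $L(\alpha)$. So a final rescaling gives $\tau_n\le s_n$, and it suffices to bound the error of the unscaled pair. The laws are singular by Lemma 1, because $r_j\ge q^2$ for all $j$.

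*Small values of $\alpha$.* Let $\mu_{n+1}<\alpha\le\mu_n$, and let $\xi_j$ now denote the standardized scores of $X_0$. Then
$$
M_{\alpha,1}^2(X_0)=\sum_jw_j\xi_j^2,\qquad w_j=\frac{\lambda_j\mu_j}{(\mu_j+\alpha)^2}.
$$
For $j\le n$ we have $w_j\le r_j$. For $j>n$ we have $w_j\le\lambda_n\mu_j/\mu_{n+1}^2=q^{2-(j-n)}r_n$. Together with (14), this gives $w_j\le q^{2-|j-n|/2}r_n$ for all $j$.

Hence $M^2_{\alpha,1}(X_0)/r_n$ is stochastically smaller than $Y=\sum_{l\in\mathbb Z}q^{2-|l|/2}\zeta_l^2$, where the $\zeta_l$ are independent standard normal. The number $\beta=\mathbb P(Y\le1/(16q))$ is positive and does not depend on $\alpha$.

On the other hand, the $k_n$ indices with $p(j)=n$ have $\lambda_j=\mu_n\ge\alpha$. By the law of large numbers, with probability tending to one as $n\to\infty$,
$$
M_{\alpha,0}^2(X_0)\ge\frac14\sum_{j:\,p(j)=n}\xi_j^2\ge\frac{k_n}8=\frac{r_n}{8q}.
$$
So $T_\alpha(X_0)\ge r_n/(16q)$ with probability at least $\beta-o(1)$. In contrast, $T_\alpha(X_1)\le M_{\alpha,0}^2(X_1)$, whose mean is at most $\sum_j1/r_j<\infty$. Since $r_n\to\infty$,
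$$
\liminf_{\alpha\to0}\mathbb P(D_\alpha<0)\ge\beta .
$$

*The other values of $\alpha$.* The function $\alpha^2T_\alpha(x)$ is continuous in $\alpha\in(0,\infty]$, with value $\langle x,(A-B)x\rangle$ at infinity. For each such $\alpha$ it is a continuous function of $x$, and it is non-constant by (2). Both laws have full support, so $\mathbb P(\alpha^2D_\alpha<0)>0$.

By Fatou's lemma this probability is lower semicontinuous in $\alpha$. It is therefore bounded away from zero on every compact interval $[\alpha_0,\infty]$ with $\alpha_0>0$. Proposition 1(a) completes the proof. ∎

### 4.2 Instability with respect to $\alpha$

The distance $M_\alpha$ is continuous in $\alpha$ (Berrendero et al., 2020, Sect. 3.3). Nevertheless, doubling $\alpha$ can turn an almost perfect rule into a useless one.

**Proposition 3.** *There exist two processes with analytic trajectories and $B=2A$, and a sequence $\alpha_k\to0$, such that $L(\alpha_k)\to0$ and $L(2\alpha_k)\to\min(\pi_0,\pi_1)$.*

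*Proof.* Let the sequence $\lambda_j$ consist of consecutive blocks, the $k$th of which has $k!$ terms equal to $\alpha_k=e^{-k!}$. Then $\lambda_j\le e^{-j/2}$. With independent $Y_l\sim\chi^2_{l!}$,
$$
T_\alpha(X_0)=\sum_l\omega(\alpha/\alpha_l)\,Y_l,\qquad\omega(s)=\frac1{(1+s)^2}-\frac2{(2+s)^2}.
$$
Take $\alpha=s\alpha_k$ with $s\in\{1,2\}$. Since $|\omega(s)|\le\min(1,2/s^2)$ for all $s>0$, the terms with $l\ne k$ have total expected absolute value at most
$$
\sum_{l<k}l!+2\sum_{l>k}l!\,e^{-l!}=o(k!).
$$
Thus $T_\alpha(X_0)/k!\to\omega(s)$ in probability. As $T_\alpha(X_1)$ is distributed as $2T_\alpha(X_0)$, also $D_\alpha/k!\to\omega(s)$.

Now $\omega(1)=1/36$ and $\omega(2)=-1/72$. The result follows from Proposition 1(a) and the trivial bound $L(\alpha)\le\min(\pi_0,\pi_1)$. ∎

## 5. A consistent sample version of the rule

Proposition 3 shows that taking $\alpha$ small is not enough. We therefore choose $\alpha$ and $C$ by the standard method of data splitting (Devroye, Györfi and Lugosi, 1996, Ch. 22).

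Suppose we observe $2n$ independent labeled curves from the mixture of the two populations. Use the first $n$ to compute the sample mean and covariance of each class, and let $\widehat T_\alpha$ be the resulting version of (1). It may be defined arbitrarily if a class is empty.

Let $\mathcal A_n$ be increasing finite sets whose union is dense in $(0,\infty)$, with $\log|\mathcal A_n|=o(n)$. An example is $\{k/l:1\le k,l\le n\}$. Among the rules $\{\widehat T_\alpha>C\}$ with $\alpha\in\mathcal A_n$ and $C\in\mathbb R$, select one with the fewest mistakes on the other $n$ curves. Let $L_n$ be its error probability given the data.

**Theorem 4.** *Assume that $P_0$ and $P_1$ are equivalent or that $\varrho=0$. Then $L_n\to L^*$ almost surely. In particular, this holds for all non-degenerate Gaussian processes with continuous trajectories.*

*Proof.* Fix $\varepsilon>0$. By Theorem 1 or Corollary 1, there is a pair $(\alpha,C)$ with $L(\alpha,C)<L^*+\varepsilon$. Since $L(\alpha,\cdot)$ is right-continuous, we may assume that $C$ is not an atom of $T_\alpha$ under either law. Then $L(\cdot,C)$ is continuous at $\alpha$, so we may move $\alpha$ into $\bigcup_n\mathcal A_n$. We then adjust $C$ once more to avoid atoms.

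Almost surely, the sample means and covariance operators converge in norm (Berrendero et al., 2020, Sect. 4). On that event $\widehat T_\alpha(x)\to T_\alpha(x)$ for every $x$. By dominated convergence, the error of the rule $\{\widehat T_\alpha>C\}$ tends to $L(\alpha,C)$.

Given the first half of the sample, the candidate rules can label $n$ curves in at most $(n+1)|\mathcal A_n|$ ways. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Th. 12.5), all their validation errors are within $\varepsilon$ of their true errors, except with probability at most
$$
8(n+1)|\mathcal A_n|e^{-n\varepsilon^2/32}.
$$
These bounds are summable. By the Borel–Cantelli lemma, $\limsup_nL_n\le L^*+3\varepsilon$ almost surely. ∎

**Remark 2.** For Brownian motion against the Brownian bridge on $[0,1]$, where $L^*=0$, Berrendero et al. (2020, Sect. 5.2) report an error of 26.5%. Their experiment uses 50 discretized training curves per class, $\alpha\ge10^{-4}$ and a threshold that does not depend on $\alpha$. Theorem 4 shows that this gap is not a limitation of the distance itself. With fully observed curves and both parameters tuned, the error tends to zero. The theorem gives no rate for this convergence.
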